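# The Optimal Regret Exponent of Independent Learning in Many-Player Markov Games with Changing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the guarantees of Yorulmaz, Aydın and Başar for radically uncoupled learning in Markov games can be improved by algorithms that, like theirs, tolerate costs that change between episodes. For horizon $H$, $T$ episodes and at least logarithmically many players, we prove that the optimal regret is $T^{1-1/(\lceil H/2\rceil+1)}$, up to factors polynomial in $H$, $\log T$, the number of players and the logarithm of the number of actions. The lower bound is unconditional. It holds against Markov deviations when players observe only their $Q$-functions. For every fixed discount factor, three players already make a quasi-polynomial number of episodes necessary. The matching algorithm competes with history-dependent deviations and lets consecutive layers share a time scale. For $H\ge3$ it improves the earlier rate even when costs are fixed. Our lower bounds do not apply to algorithms designed only for fixed costs.

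## 1 Introduction

In *radically uncoupled* learning, each player of a Markov game updates her policy from her own feedback, with no communication and no shared randomness. Her regret is a weighted sum of local regrets, and the weights are probabilities of histories. These probabilities are hidden from her, and they move as the other players learn (Erez et al., 2023).

Yorulmaz, Aydın and Başar (2026), henceforth YAB, control these weights by giving each layer its own time scale. They reach average regret $\varepsilon$ after order $\varepsilon^{-(H+1/3)}$ episodes. For a fixed discount factor $\gamma$, and when the number of players and the logarithm of the number of actions are $\varepsilon^{-o(1)}$, their bound becomes

$$\exp\Big((1+o(1))\frac{\log^2(1/\varepsilon)}{\log(1/\gamma)}\Big).\tag{1}$$

Their hardness result is conditional and leaves a gap to (1). They ask whether the gap can be closed, and whether restricting to Markov deviations allows polynomial bounds.

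Their algorithm is more robust than their theorem states. The proof uses fixed costs only to bound the variation of consecutive $Q$-functions. With the trivial bound in its place and step sizes $T^{-(H+1-h)/(H+1)}$, it gives regret of order $T^{1-1/(H+1)}$ for arbitrarily changing costs. Such robustness is the usual meaning of no-regret learning, so we study the following question:

> *How many episodes does radically uncoupled learning need when the costs may change?*

Our contributions are as follows.

1. In Section 3, we give an algorithm with regret $\widetilde O(T^{1-1/(\lceil H/2\rceil+1)})$ under full feedback (Theorem 1). It uses one time scale for every two layers.

2. In Section 4, we show that for discounted games it replaces the leading constant $1$ in (1) by $1/4$ (Theorem 2).

3. In Section 5, we prove lower bounds for every radically uncoupled algorithm that tolerates changing costs, with no limit on computation (Theorems 3 and 4). They match Theorem 1 for at least logarithmically many players, and match the constant $1/4$ as the number of players grows. With three players they are already exponential in $H$, or quasi-polynomial under discounting. They hold against Markov deviations under full feedback. They also hold when players see their own trajectories, if deviations may keep the current policy at some histories.

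## 2 Preliminaries and Notations

We write $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant that may change between occurrences. For nonnegative vectors, $\mathrm{Hel}(x,x')=\sum_a(\sqrt{x(a)}-\sqrt{x'(a)})^2$. Throughout, $T\ge4$.

### 2.1 Markov games with changing costs

A game has $m$ players, a horizon $\bar H\le\infty$, layered finite state sets $S_h$, an initial state $s_1$ and fixed transition kernels $P_h$. The action sets $A_i$ have size at most $A_{\max}$. The discount factor is $\gamma\in(0,1]$, with $\gamma<1$ if $\bar H=\infty$. Episode $t\in[T]$ proceeds as follows.

- Each player $i$ chooses a Markov policy $\pi^i_t$.
- The environment chooses costs $\ell^i_{t,h}(s,\boldsymbol a)\in[0,1]$, possibly depending on $\boldsymbol\pi_1,\dots,\boldsymbol\pi_t$.
- Player $i$ observes $Q^i_{t,h}(s,a_i)$ for all $h,s,a_i$. This is the expectation of $\sum_{l\ge h}\gamma^{l-1}\ell^i_{t,l}$ under $\boldsymbol\pi_t$, given state $s$ and own action $a_i$ at layer $h$.

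This is the *full feedback* model of YAB. It does not include the visited states. We have $0\le Q^i_{t,h}\le\omega_h:=\sum_{l=h}^{\bar H}\gamma^{l-1}$.

A *radically uncoupled algorithm* gives each player a rule that maps her past feedback and private random bits to her next policy. The rules may differ between players. They may depend on $T,m,\bar H,\gamma$ and the state and action sets, but not on the kernels.

### 2.2 Deviations and regret

A *history* lists the earlier states and joint actions of the episode, together with the current state. A *partial deviation* $\mu$ of player $i$ maps each history to an action or to the symbol $\mathsf{keep}$. In episode $t$ it induces the policy $\mu_t$ that follows $\pi^i_t$ wherever $\mu$ says $\mathsf{keep}$. With $V^i_t$ denoting expected total cost in episode $t$, let

$$\mathrm{Reg}^{\mathrm{part},i}_T=\sup_\mu\sum_{t=1}^T\big[V^i_t(\boldsymbol\pi_t)-V^i_t(\mu_t\odot\boldsymbol\pi_t^{-i})\big].$$

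Forbidding $\mathsf{keep}$ gives the history-dependent regret $\mathrm{Reg}^{\mathrm{gen},i}_T$ of YAB, since randomized deviations are mixtures of deterministic ones. Restricting further to Markov policies gives $\mathrm{Reg}^{\mathrm{markov},i}_T$. Thus

$$\mathrm{Reg}^{\mathrm{markov},i}_T\le\mathrm{Reg}^{\mathrm{gen},i}_T\le\mathrm{Reg}^{\mathrm{part},i}_T.$$

When costs are fixed and $\mathrm{Reg}^{\mathrm{gen},i}_T\le\varepsilon T$ for all $i$, the empirical distribution of play is an $\varepsilon$-approximate coarse correlated equilibrium (CCE).

## 3 Main Algorithm and Results for Episodic Markov Games

We group layers $2q-1$ and $2q$ into *stage* $q$. Each state runs exponential weights with a pull toward its own past iterates at dyadic lags.

**Algorithm 1 (Paired-Layer Mirror Descent with Memory), for player $i$.**

*Input:* a number of stages $p$ and integers $T\ge L_1\ge\dots\ge L_{p+1}\ge1$. Set

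$$B=\lceil\log_2(A_{\max}T)\rceil,\qquad c_0=\frac1{32B^2},\qquad E_0=\frac{36B}{c_0},$$

$$\lambda=\frac1{|A_i|T},\qquad \eta_q=\frac1{8mpL_{q+1}},\qquad \phi(z)=z+\frac{z^2}{5B}.$$

Play uniformly after layer $2p$. At each state $s$ of a layer $h$ in stage $q\le p$, let $x_t$ be uniform for $t\le1$. For $t=1,\dots,T$:

1. Play $x_t$ and observe $y_t=Q^i_{t,h}(s,\cdot)/\omega_h$.
2. Compute the *memory term* and the *energy*,
$$\psi_t(a)=c_0\sum_{j=0}^{B-1}2^{-j}\phi\Big(\log\frac{x_{t-2^j}(a)}{x_t(a)}\Big),\qquad \mathcal E_t=\sum_{j=0}^{B-1}2^{-j}\,\mathrm{Hel}(x_t,x_{t-2^j}).$$
3. With $v_t=\psi_t-\hat\eta_ty_t$, set $x_{t+1}(a)=\max\{\lambda,\zeta_tx_t(a)e^{v_t(a)}\}$, where $\zeta_t$ makes the sum one.

*Step sizes.* If $h$ is even, $\hat\eta_t=\eta_q$. If $h$ is odd, cut $[T]$ into blocks of $L_q$ episodes, the last possibly shorter. Cut each block into phases, where a phase is *complete* as soon as its total energy reaches $E_0$. The $n$-th phase of a block, for $n=0,1,\dots$, uses $\hat\eta_t=2^{-n}\eta_q$.

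**Theorem 1.** *Let $\gamma=1$, $\bar H=H$ and $p=\lceil H/2\rceil$. Suppose all players run Algorithm 1 with $L_q=\lceil T^{1-(q-1)/(p+1)}\rceil$. Then, for every game, cost sequence and player $i$,*

$$\mathrm{Reg}^{\mathrm{part},i}_T\le Cm^2H^3\log^7(A_{\max}T)\;T^{1-1/(p+1)}.$$

*Proof Outline.* The memory term makes movement profitable: energy enters the regret bound with a negative sign.

At an odd layer, the hidden weights are nearly constant on each block. The profit from one phase therefore pays for halving the step size, and the policy spends only $O(B^4)$ energy per block.

The weights at the next layer may change quickly, but they inherit this small energy. The quadratic part of $\phi$ bounds weighted regret by the energy of the weights rather than by their total variation. Hence the even layer needs no faster time scale. The full proof is in Appendix B. ∎

## 4 Discounted Markov Games

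Discounting lowers the accuracy needed at later stages, so their time scales can be closer together. In the discounted results, $\gamma<1$ is fixed, $\varepsilon$ is sufficiently small in terms of $\gamma$, and

$$\mathcal L=\log(1/\varepsilon),\qquad\Gamma=\log(1/\gamma),\qquad \mathcal L/\Gamma\le\bar H\le\infty.$$

**Theorem 2.** *There are inputs to Algorithm 1 with*

$$\log T\le\frac{\mathcal L^2}{4\Gamma}+O_\gamma\big(\mathcal L\log(m\log(A_{\max}/\varepsilon))\big)$$

*such that, if all players run it, then $\mathrm{Reg}^{\mathrm{part},i}_T\le\varepsilon T$ for every game, cost sequence and player $i$.*

*Proof.* See Appendix C. ∎

## 5 Lower Bounds for Radically Uncoupled Learning

We consider two settings, both with two actions per player.

**Setting I.** There are two states per layer, and transitions are deterministic. Players receive full feedback, and regret is $\mathrm{Reg}^{\mathrm{markov}}$. Costs may depend on the current policies. For a deterministic algorithm they can therefore be fixed in advance.

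**Setting II.** There is one state per layer. Costs are fixed in advance, and each player's cost depends only on her own action. Besides full feedback, a player may observe her own cost functions and her own trajectory. Regret is $\mathrm{Reg}^{\mathrm{part}}$.

An algorithm *guarantees regret $R$* in a setting if every player has expected regret at most $R$ in every instance of that setting. Theorems 1 and 2 give such guarantees in both settings.

**Theorem 3.** *Let $\gamma=1$, $\bar H=H$, $p=\lceil H/2\rceil$, and let $k$ be an integer with $2\le k\le(m+1)/2$. If a radically uncoupled algorithm guarantees regret $R$ in Setting I or in Setting II, then*

$$R\ge(CkH)^{-16}\,T^{1-1/\chi},\qquad\chi=2+(p-1)(1-1/k)^2.$$

*In particular, if $m\ge2\lceil\log T\rceil$, then $R\ge(CH\log T)^{-16}\,T^{1-1/(p+1)}$.*

For horizons $H=1,2,3,4,5,6,\dots$, the optimal many-player exponents are thus $\frac12,\frac12,\frac23,\frac23,\frac34,\frac34,\dots$

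**Theorem 4.** *Let $m\ge3$. If a radically uncoupled algorithm guarantees regret $\varepsilon T$ in the discounted version of Setting I or Setting II, then*

$$\log T\ge\Big(1-\frac1{\lceil m/2\rceil}\Big)^2\frac{\mathcal L^2}{4\Gamma}-O_\gamma(\mathcal L\log\mathcal L).$$

*Proof Outline.* We use the algorithm's own outputs as hidden weights. Suppose the learners at an odd layer have small regret within a block. Suitable costs then make the probability that they all play action 1 jump at a prescribed moment. This lets the environment single out any short interval of the block.

A learner at the next layer cannot tell which interval was chosen, so she must respond to her costs on all of them. She can therefore be switched on and off at a much finer time scale, which creates short blocks for the following odd layer. Each pair of layers shortens the blocks by a factor close to the average regret. The last blocks must still be long enough to average out random costs. The full proofs are in Appendix D. ∎

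**Corollary 1.** *Fix $\gamma<1$, and let $\varepsilon\to0$ and $m\to\infty$ with $m=\varepsilon^{-o(1)}$. In either setting, the least number of episodes for which a radically uncoupled algorithm guarantees average regret $\varepsilon$ is*

$$\exp\Big(\big(\tfrac14+o(1)\big)\frac{\log^2(1/\varepsilon)}{\log(1/\gamma)}\Big).$$

*Proof.* Combine Theorems 2 and 4. ∎

## 6 Conclusion

For many players and changing costs, the exponent of $1/\varepsilon$ in the episodic bound of YAB can be roughly halved, and the discounted bound (1) can be reduced to its fourth root. Neither can be improved further. Under full feedback, restricting to Markov deviations does not help.

Our lower bounds do not cover fixed costs, two players, or shared randomness. They also do not cover $\mathrm{Reg}^{\mathrm{markov}}$ or $\mathrm{Reg}^{\mathrm{gen}}$ when the visited states are observed. For a fixed number of players, a gap remains between the exponents $\chi$ and $p+1$.

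## Appendix A. Related Work

Running one learner per state against changing costs goes back to Even-Dar et al. (2009). Erez et al. (2023) reduced learning in Markov games to regret under unknown weights. Their corrected general bound contains an execution-dependent term. The layered time scales, and the decomposition over histories that we use, come from YAB. Weighted regret with observed weights is treated by Blum and Mansour (2007). Partial deviations are in the spirit of the trigger deviations of Farina et al. (2020).

Earlier lower bounds for independent learning rest on the difficulty of finding a sparse equilibrium of a fixed game (Foster et al., 2023; Peng and Rubinstein, 2024; YAB; Chen et al., 2026). They require complexity assumptions or exponentially large payoff tables. Other lower bounds let adversarial opponents control the transitions (Tian et al., 2021; Liu et al., 2022). In our instances, every player follows the algorithm and nobody affects another player's immediate cost.

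Algorithm 1 combines several known ideas:

- projection onto a simplex with a floor (Herbster and Warmuth, 2001);
- reuse of past iterates (Bousquet and Warmuth, 2002);
- second-order corrections (Steinhardt and Liang, 2014; Chen et al., 2021);
- profiting from trends in the losses (Kapralov and Panigrahy, 2011).

Its negative energy term is analogous to the multiplier inequalities of Zames and Falb (1968). The dyadic telescoping in Lemma 3 is in the style of Young (1936).

## Appendix B. Convergence Analysis of Algorithm 1

### B.1 The local update

Fix a player and a state of stage $q$, and write $\eta=\eta_q\le1/2$. Let $\mathcal X$ be the set of distributions with all entries at least $\lambda$. For $u\in\mathcal X$, put $\Theta_t=\langle u,\log x_t\rangle\in[-B,0]$, extended as a constant after time $T+1$. Define

$$\Delta_{t,j}=\Theta_t-\Theta_{t-2^j},\qquad G_t=\Delta_{t+1,0}+c_0\sum_{j<B}2^{-j}\Delta_{t,j}.$$

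**Lemma 1.** *For all $t$ and $a$, $|\log(x_{t+1}(a)/x_t(a))|\le2\eta$. Moreover,*

$$\hat\eta_t\langle y_t,x_t-u\rangle\le G_t-\frac{c_0}{5B}\sum_{j<B}2^{-j}\Delta_{t,j}^2-\frac{c_0}2\mathcal E_t+2\hat\eta_t^2.\tag2$$

*Proof.* For $|z|\le B$, where $B\ge2$,

$$\phi(z)\le2(e^{z/2}-1),\qquad|\phi(z)|\le\tfrac65|z|\le2B|e^{z/2}-1|.\tag3$$

For $z\ge0$ these follow from the Taylor series. For $z=-2s<0$, use $e^{-s}-1+s\ge s^2/(2+s)$ for the first bound. For the second, concavity gives $1-e^{-s}\ge(2s/B)(1-e^{-1})$.

Write $z_j(a)=\log(x_{t-2^j}(a)/x_t(a))\in[-B,B]$. By induction on $t$, $|z_j(a)|\le2^{j+1}\eta$, so

$$|\psi_t(a)|\le\tfrac{12}5c_0B\eta\le\eta/2.$$

Hence $|v_t(a)|\le1$ and $\max v_t-\min v_t\le2\eta$. The sum $\sum_a\max\{\lambda,\zeta x_t(a)e^{v_t(a)}\}$ is at most one at $\zeta=e^{-\max v_t}$ and at least one at $\zeta=e^{-\min v_t}$. So $\zeta_t$ lies between these values, which proves the first claim.

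The point $x_{t+1}$ is the relative-entropy projection onto $\mathcal X$ of the normalization of $x_te^{v_t}$. The Pythagorean inequality and $e^v\le1+v+v^2$ give

$$\Delta_{t+1,0}\ge\langle u,v_t\rangle-\log\langle x_t,e^{v_t}\rangle\ge\langle u-x_t,v_t\rangle-2\hat\eta_t^2-2\langle x_t,\psi_t^2\rangle.\tag4$$

We bound the terms involving $\psi_t$. The first part of (3) gives $\langle x_t,\psi_t\rangle\le-c_0\mathcal E_t$. Cauchy–Schwarz over $j$ and the second part of (3) give

$$\langle x_t,\psi_t^2\rangle\le8c_0^2B^2\mathcal E_t=c_0\mathcal E_t/4.$$

Finally, $\langle u,z_j\rangle=-\Delta_{t,j}$, so Jensen's inequality gives

$$\langle u,\psi_t\rangle\ge c_0\sum_{j<B}2^{-j}\Big(-\Delta_{t,j}+\frac{\Delta_{t,j}^2}{5B}\Big).$$

Substituting these three bounds into (4) proves (2). ∎

### B.2 Odd layers

Call nonnegative weights *$L$-slow* if $e^{-1/(2L)}w_t\le w_{t+1}\le e^{1/(2L)}w_t$ for all $t$.

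**Lemma 2.** *At an odd layer of stage $q$, let $I$ be a block and let $w$ be $L_q$-slow. With $\underline w=\min_Iw_t$,*

$$\sum_{t\in I}w_t\langle y_t,x_t-u\rangle\le\frac{6B\underline w}{\eta}+2\eta\sum_{t\in I}w_t,\qquad\sum_{t\in I}\mathcal E_t\le CB^4.$$

*Proof.* On $I$ we have $w_t\le2\underline w$. Let $P$ be a phase with step size $\eta'$. The sequence $w\mathbf 1_P$ on $\mathbb Z$ has total variation at most $5\underline w$. Summation by parts therefore gives

$$\sum_{t\in P}w_t(\Theta_t-\Theta_{t-n})\le5Bn\underline w$$

for each lag $n$, and likewise $\sum_Pw_t\Delta_{t+1,0}\le5B\underline w$. Hence $\sum_Pw_tG_t\le5B(1+c_0B)\underline w\le6B\underline w$. By (2),

$$\sum_{t\in P}w_t\big(\langle y_t,x_t-u\rangle-2\eta'\big)\le\frac{\underline w}{\eta'}\Big(6B-\frac{c_0}2\sum_{t\in P}\mathcal E_t\Big).\tag5$$

For a complete phase the right side is at most $-12B\underline w/\eta'$. For an incomplete phase it is at most $6B\underline w/\eta'$. Only the last phase can be incomplete, and its step size is half that of its predecessor. The right sides thus sum to at most zero if some phase is complete, and to at most $6B\underline w/\eta$ otherwise. This proves the first bound.

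Now take $w\equiv1$. The left side of (5) is at least $-2T$. If phase $n$ is complete, then $12B2^n/\eta\le2T$, so $n<B$. There are at most $B+1$ phases. Since $\mathcal E_t\le4$, each has energy at most $E_0+4\le CB^3$. ∎

### B.3 Even layers

Extend weights by zero outside $[T]$, and define

$$\mathcal N(w)=\sum_{j<B}2^{-j}\sum_{t\in\mathbb Z}\big(\sqrt{w_t}-\sqrt{w_{t-2^j}}\big)^2.$$

**Lemma 3.** *At an even layer, all nonnegative weights satisfy*

$$\sum_tw_t\langle y_t,x_t-u\rangle\le\frac{CB^3\mathcal N(w)}\eta+\Big(\frac{2B}{\eta T}+2\eta\Big)\sum_tw_t.$$

*Proof.* Let $\theta=c_0/(10B)$ and set

$$Z=\sum_{j<B}2^{-j}\sum_tw_t\Delta_{t,j}^2,\qquad Y=\theta Z+(\theta^{-1}+B)\mathcal N(w).$$

For $f,f'\ge0$ and $|\Delta|\le B$, the identity $f^2-f'^2=2f(f-f')-(f-f')^2$ gives

$$|(f^2-f'^2)\Delta|\le\theta f^2\Delta^2+(\theta^{-1}+B)(f-f')^2.\tag6$$

Let $D_j=2^{-j}\sum_tw_t\Delta_{t,j}$ for $0\le j\le B$. Since $\Delta_{t,j+1}=\Delta_{t,j}+\Delta_{t-2^j,j}$,

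$$D_j-D_{j+1}=2^{-j-1}\sum_t(w_t-w_{t+2^j})\Delta_{t,j}.$$

By (6), $\sum_{j<B}|D_j-D_{j+1}|\le Y/2$. Also $|D_B|\le(B/T)\sum_tw_t$, because $2^B\ge T$. Hence every $|D_j|$ is at most $Y/2+(B/T)\sum_tw_t$.

Applying (6) once more gives

$$\sum_tw_t\Delta_{t+1,0}=D_0+\sum_t(w_{t-1}-w_t)\Delta_{t,0}\le D_0+Y.$$

Since $1+c_0B\le2$, it follows that

$$\sum_tw_tG_t\le2Y+\frac{2B}T\sum_tw_t.$$

Multiply (2) by $w_t$ and sum over $t$. The term $-c_0Z/(5B)$ cancels the term $2\theta Z$ in $2Y$. As $\theta^{-1}=320B^3$, the claim follows. ∎

### B.4 Proof of Theorem 1

**Proposition 1.** *If all players run Algorithm 1, then*

$$\frac{\mathrm{Reg}^{\mathrm{part},i}_T}T\le C\sum_{q=1}^p\omega_{2q-1}\Big(\frac{m^2pB^7L_{q+1}}{L_q}+\frac1{L_{q+1}}\Big)+\sum_{h>2p}\omega_h.$$

*Proof.* Fix a partial deviation $\mu$. Let $d_{t,h}(\tau)$ be the probability of the layer-$h$ history $\tau$ under $\mu_t\odot\boldsymbol\pi_t^{-i}$, and let $s(\tau)$ be its last state. Telescoping the values of $\boldsymbol\pi_t$ along the deviating trajectory gives the value-difference identity

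$$V^i_t(\boldsymbol\pi_t)-V^i_t(\mu_t\odot\boldsymbol\pi^{-i}_t)=\sum_h\sum_\tau d_{t,h}(\tau)\big\langle Q^i_{t,h}(s(\tau),\cdot),\ \pi^i_{t,h}(\cdot|s(\tau))-\mu_t(\cdot|\tau)\big\rangle.$$

Histories marked $\mathsf{keep}$ contribute zero. A layer $h>2p$ contributes at most $\omega_h$ per episode. At the other layers, replace the action $a$ chosen by $\mu$ with $u=(1-1/T)e_a+\lambda\mathbf 1\in\mathcal X$. This costs at most $\omega_h$ per layer over all episodes. We now bound each layer's contribution divided by $\omega_h$.

*Layer $2q-1$.* Write $d_t=d_{t,2q-1}$ and $L=L_q$. Each $d_t(\tau)$ is a product of time-independent factors and at most $2mp$ policy probabilities from earlier stages. By Lemma 1, its logarithm changes by at most $4mp\eta_{q-1}=1/(2L)$ per episode. For $q=1$ it is constant. Thus these weights are $L$-slow.

In each block $I$ we have $\sum_\tau\min_Id_t(\tau)\le1$. Lemma 2 bounds the layer's contribution by

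$$6B\lceil T/L\rceil/\eta_q+2\eta_qT.$$

*Layer $2q$.* Write $d'_t=d_{t,2q}$, and let $1\le t'=t-2^j<t\le T$. The law $d'_t$ arises from $d_t$ by drawing a product action and then applying a fixed kernel. Use the triangle inequality for square roots and the subadditivity of $\mathrm{Hel}$ over product distributions to get

$$\mathrm{Hel}(d'_t,d'_{t'})\le2\,\mathrm{Hel}(d_t,d_{t'})+2\sum_\tau d_t(\tau)\sum_{l=1}^m\mathrm{Hel}\big(\pi^l_{t,2q-1}(\cdot|s(\tau)),\pi^l_{t',2q-1}(\cdot|s(\tau))\big).$$

Multiply by $2^{-j}$ and sum over $j$ and $t$.

- Slowness gives $\mathrm{Hel}(d_t,d_{t'})\le\|d_t-d_{t'}\|_1\le2^j/L$. The first term therefore sums to at most $2BT/L$.
- In the second term, use $d_t(\tau)\le2\min_Id(\tau)$ on each block and the energy bound of Lemma 2. It sums to at most $CmB^4\lceil T/L\rceil$.
- Pairs $(t,t-2^j)$ with exactly one index in $[T]$ add at most $2B$ to $\sum_\tau\mathcal N(d'(\tau))$.

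Therefore $\sum_\tau\mathcal N(d'(\tau))\le CmB^4T/L$. Lemma 3 bounds this layer's contribution by

$$CmB^7T/(L\eta_q)+2\eta_qT.$$

Substituting $\eta_q$ and summing over layers proves the proposition. ∎

For Theorem 1, we have $\omega_h\le H$ and there are no layers after $2p$. Both $L_{q+1}/L_q$ and $1/L_{q+1}$ are at most $2T^{-1/(p+1)}$. Proposition 1 gives the stated bound. ∎

## Appendix C. Proof of Theorem 2

Set $Y=m\log(A_{\max}/\varepsilon)$ and $D=Y^{20}$. Choose

$$p=\Big\lceil\frac1{2\Gamma}\log\frac2{(1-\gamma)^2\varepsilon}\Big\rceil,\qquad L_{p+1}=\Big\lceil\frac D\varepsilon\Big\rceil,\qquad L_q=L_{q+1}\Big\lceil\frac{D\gamma^{2q-2}}\varepsilon\Big\rceil,$$

and let $T=L_1$. Then $p=\mathcal L/(2\Gamma)+O_\gamma(1)$. For small $\varepsilon$, every quantity rounded in the definition of the $L_q$ is at least one. Hence

$$\log T=\sum_{q\le p}\big(\mathcal L-(2q-2)\Gamma\big)+O_\gamma(\mathcal L\log D)=\frac{\mathcal L^2}{4\Gamma}+O_\gamma(\mathcal L\log Y).$$

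In particular, $B=O_\gamma(Y^2)$.

Since $\omega_h\le\gamma^{h-1}/(1-\gamma)$, the last sum in Proposition 1 is at most $\gamma^{2p}/(1-\gamma)^2\le\varepsilon/2$. The first sum is

$$O_\gamma(m^2p^2B^7\varepsilon/D)=O_\gamma(\varepsilon Y^{-4}),$$

which is at most $\varepsilon/2$ for small $\varepsilon$. ∎

## Appendix D. Proofs for the Lower Bounds

### D.1 From learning algorithms to chains

A *causal map* $X$ sends an input $g\in[-1,1]^T$ to an output in $[0,1]^T$, where $X_t(g)$ depends only on $g_1,\dots,g_{t-1}$. It *has regret $R$ under weights $w$* if

$$\sum_tw_tg_t\,(b-X_t(g))\le R\qquad\text{for all inputs }g\text{ and both }b\in\{0,1\}.$$

**Definition 1.** A *$k$-chain* with accuracies $\varepsilon_1\le\dots\le\varepsilon_p$ consists of causal maps $M^{q,j}$ for $q\le p$ and $j\le k-1$, and causal maps $F^q,W^q$ for $q<p$, such that:

- **(C1)** $1-k(1-F^q_t(g))\le W^q_t(g)\le F^q_t(g)^k$ for all $g$ and $t$.
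- **(C2)** $M^{q,j}$ has regret $\varepsilon_qT$ under $W^{q-1}(g')$ for every $g'$, where $W^0\equiv1$.
- **(C3)** $F^q$ has regret $\varepsilon_qT$ under $\prod_jM^{q,j}(g^j)$ for all $g^1,\dots,g^{k-1}$.

**Lemma 4.** *Suppose $m\ge2k-1$ and $\bar H\ge2p-1$. An algorithm that guarantees regret $R$ in either setting yields a $k$-chain with accuracies $\varepsilon_q=4(R/T)\gamma^{-2q}$. The length of the chain is the largest power of two not exceeding $T$.*

*Proof.* Actions are $0$ and $1$. Layer $h$ has a state $s_h$, and in Setting I also a state $\bar s_h$. To *give input $g$ to player $j$ at layer $h$* means to assign her the costs

$$\ell^j_{t,h}(s_h,\boldsymbol a)=\frac{1-g_ta_j}2,\qquad\ell^j_{t,h}(\bar s_h,\boldsymbol a)=\frac{1-g_t\pi^j_{t,h}(1|s_h)}2,$$

and zero costs at all other layers. The second formula is used only in Setting I.

Her values at $s_h$ and $\bar s_h$ are equal. Her $Q$-values at all earlier layers therefore equal this common value, whatever the kernels and the other players do. In both settings, her feedback depends only on $h$, $g$ and her own play. Consequently,

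$$X^{j,h}_t(g)=\mathbb E\,\pi^j_{t,h}(1|s_h)$$

is a causal map that does not depend on the rest of the instance. Moreover, the policy sequences of different players are independent.

Fix a player $i$, a layer $h$ and a set $\mathcal J$ of other players, with $\mathcal J=\emptyset$ if $h=1$. Give $g$ to player $i$ at layer $h$, and give $g^j$ to each $j\in\mathcal J$ at layer $h-1$. Everyone else has zero costs. Let $\mathcal A$ be the event that all players in $\mathcal J$ choose action 1 at layer $h-1$.

- In Setting I, the game moves to $s_h$ on $\mathcal A$ and to $\bar s_h$ otherwise. All other transitions lead to unbarred states. Consider the Markov deviation that always plays $b$.
- In Setting II, consider the deviation that plays $b$ at layer $h$ on $\mathcal A$ and says $\mathsf{keep}$ everywhere else.

By independence, the expected gain of the deviation is, in both cases,

$$\frac{\gamma^{h-1}}2\sum_t\Big(\prod_{j\in\mathcal J}X^{j,h-1}_t(g^j)\Big)g_t\big(b-X^{i,h}_t(g)\big).$$

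This quantity is at most $R$. Now define

$$M^{q,j}=X^{j,2q-1}\quad(j\le k-1),\qquad F^q=\frac1k\sum_{j=k}^{2k-1}X^{j,2q},\qquad W^q=\prod_{j=k}^{2k-1}X^{j,2q}.$$

Condition (C1) follows from the union bound and the AM–GM inequality. For (C2) with $q\ge2$, take $\mathcal J=\{k,\dots,2k-1\}$ with a common input. For (C3), take $\mathcal J=[k-1]$ and average over $i\in\{k,\dots,2k-1\}$. Finally, restrict to inputs that vanish after the largest power of two, which exceeds $T/2$. ∎

### D.2 Every chain is long

**Proposition 2.** *Let $k\ge2$, and set*

$$\alpha=\frac1{52p},\qquad\Lambda=512(k/\alpha)^4,\qquad\kappa=(1-1/k)^2.$$

*If a $k$-chain has length $T$, a power of two, and accuracies $0<\varepsilon_1\le\dots\le\varepsilon_p\le\Lambda^{-4}$, then*

$$T\ge(2\Lambda)^{-(p+1)}\,\varepsilon_p^{-2}\prod_{q<p}\varepsilon_q^{-\kappa}.$$

*Proof.* We construct inputs for several copies of the maps, and then apply (C2) and (C3) to these inputs.

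**Step 1: parameters.** Set $L_1=T$. For $q<p$, let $n_q$ be the largest power of two not exceeding $\min\{L_q,\varepsilon_q^{-\kappa}/\Lambda\}$, and let $L_{q+1}=L_q/n_q$. This is well defined because $\kappa\ge1/4$. A *$q$-block* is an interval in the partition of $[T]$ into intervals of length $L_q$.

For every stage $q\le p$, put $r_q=8k\varepsilon_qL_q/\alpha$. For $q<p$, suppressing the index $q$, also put

$$\nu=2^{\lceil(\log_2n_q)/(k-1)\rceil},\quad\beta=\frac\alpha{k\nu},\quad\sigma=\varepsilon_q^{1/k},\quad\xi=\frac{2kr_q}\beta,\quad\rho=\frac{\alpha\sigma L_{q+1}}k.$$

We have $\nu n_q\le2n_q^{k/(k-1)}\le2\sigma/(\varepsilon_q\Lambda)$. Substituting gives

$$\rho\ge16\xi/\alpha,\qquad\xi\ge2r_q\ge\varepsilon_qL_q,\qquad r_q\le\alpha L_{q+1}/k.\tag7$$

**Step 2: the agents.** Stage $q$ has two *teams*, numbered $0$ and $1$. Each team contains one copy of every $M^{q,j}$, called a *marker*. If $q<p$, the stage also has two *followers*, numbered $0$ and $1$, each a copy of $(F^q,W^q)$. Every agent has its own input, which is zero wherever we do not specify it.

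We define a recursive procedure $\mathsf{Build}(q,I,U,w^0,w^1)$. Here $I$ is a $q$-block, $U\subseteq I$ is a set of *usable* episodes, and $w^0,w^1\in[1/2,1]^U$.

When the procedure is called, the inputs of all agents of stages $q$ and higher have been fixed before $I$. It fixes their inputs on $I$, supported on $U$, and returns $0$, $1$ or $\bot$. Below, an agent's output "under $g$" means its output when its past input is continued by $g$. The initial call is $\mathsf{Build}(1,[T],[T],\mathbf 1,\mathbf 1)$.

**Case 1.** Some marker, some $g$ supported on $U$ and some $b$ satisfy

$$\sum_{t\in U}w^b_tg_t(b-x_t)\ge r_q,\tag8$$

where $x$ is the marker's output under $g$. Give $g$ to that marker and return $b$.

If Case 1 does not hold and $q=p$, return $\bot$. We call such a call *terminal*.

Suppose now that Case 1 does not hold and $q<p$. We first show how to steer the markers. A team is *off* if all its markers receive $-\mathbf 1_U$. The failure of (8) with $b=0$ shows that each of them then satisfies

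$$\sum_{t\in U}x_t\le2r_q\le\xi.\tag9$$

Choose nested partitions $\mathcal P_0=\{I\},\mathcal P_1,\dots,\mathcal P_{k-1}$ of $I$ into intervals. Each refinement splits every interval into at most $\nu$ equal parts, and $\mathcal P_{k-1}$ consists of the $(q+1)$-blocks in $I$.

For $K\in\mathcal P_j$ with $j\ge1$, let $K^-$ be the part of its parent that precedes $K$. Define

$$g^K=-\beta\mathbf 1_{U\cap K^-}+\mathbf 1_{U\cap K}.$$

Under $g^K$, the $j$-th marker of either team satisfies

$$\sum_{t\in U\cap K^-}x_t\le\frac{2r_q}\beta,\qquad\sum_{t\in U\cap K}(1-x_t)\le2(r_q+\beta|K^-|)\le\frac{4\alpha|K|}k.\tag{10}$$

The first bound uses causality and the failure of (8) for the input $-\beta\mathbf 1_{U\cap K^-}$ with $b=0$. The second uses the failure of (8) for $g^K$ with $b=1$, together with $|K^-|\le\nu|K|$ and (7).

For $t\in U$, let $K_j(t)\in\mathcal P_j$ be the interval containing $t$. Let $e_t$ be the sum of $1-x_t$ over all $2(k-1)$ markers, with each $j$-th marker evaluated under $g^{K_j(t)}$. By (10), $\sum_Ue_t\le8\alpha L_q$. Hence

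$$U'=\{t\in U:e_t\le1/2\}\qquad\text{satisfies}\qquad|U\setminus U'|\le16\alpha L_q.$$

A team *marks* a $(q+1)$-block $I'\subseteq I$ if its $j$-th marker receives $g^{K_j}$, where $I'\subseteq K_j\in\mathcal P_j$. The sets $K_j^-$ cover the part of $I$ before $I'$. By (10) and the definition of $U'$, the product $w_t$ of the team's outputs then satisfies

$$\sum_{t\in U,\ t\text{ before }I'}w_t\le\xi,\qquad w_t\ge\tfrac12\ \text{ on }U'\cap I'.\tag{11}$$

**Case 2.** There are a follower, a value $b$, a $(q+1)$-block $I'\subseteq I$ and an input $g$ supported on $U'$ with the following properties. The input equals $2b-1$ on $U'\cap I'$ and vanishes after $I'$, and under it the follower's $F$-output satisfies

$$\sum_{t\in U'\cap I'}|b-F_t|>\rho.$$

Give $g$ to that follower, let team $b$ mark $I'$, turn the other team off, and return $\bot$.

**Case 3.** Neither earlier case holds. Turn both teams off, and process the $(q+1)$-blocks $I'\subseteq I$ in order, as follows.

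Let $F^{c,b}$ be the $F$-output of follower $c$ if its input so far is continued by $(2b-1)\mathbf 1_{U'\cap I'}$. Since Case 2 fails, $\sum_{U'\cap I'}|b-F^{c,b}_t|\le\rho$ for all four pairs $(c,b)$. Define

$$U''=\{t\in U'\cap I':\ |b-F^{c,b}_t|\le\sigma/(2k)\text{ for all }c,b\}.$$

This removes at most $8k\rho/\sigma=8\alpha L_{q+1}$ episodes from $U'\cap I'$. By (C1), on $U''$ a follower's $W$-output is at least $1/2$ under the positive input and at most $\sigma^k=\varepsilon_q$ under the negative input.

Let $\tilde w^c$ be the $W$-output of follower $c$ under the positive input, and call $\mathsf{Build}(q+1,I',U'',\tilde w^0,\tilde w^1)$. If that call returns $c$, give follower $c$ the input $\mathbf 1_{U'\cap I'}$. Give every follower whose number was not returned the input $-\mathbf 1_{U'\cap I'}$. After the last $I'$, return $\bot$.

This completes the definition of the procedure. Each $q$-block receives at most one call. Write $N=T/L_q$ for the number of $q$-blocks.

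**Step 3: Case 1 is rare.** At stage 1 it is impossible, by (C2) and $r_1>\varepsilon_1T$.

For $q\ge2$, fix a marker of stage $q$ and a value $b$. Let $n$ count the calls in which this pair is selected in Case 1. Apply (C2) to the marker's final input with comparator $b$. As weights, use the final $W$-output of follower $b$ of stage $q-1$.

In a call that returns $b$, these weights equal $w^b$ on $U$. The call contributes at least $r_q$ if our marker was selected, and zero otherwise. In every other call the weights are at most $\varepsilon_{q-1}\le\varepsilon_q$ on $U$, so the contribution is at least $-\varepsilon_qL_q$. Outside the calls, the marker's input is zero. Therefore

$$nr_q-\varepsilon_qT\le\varepsilon_qT,\qquad\text{so}\qquad n\le\frac{\alpha N}{4k}.$$

There are fewer than $4k$ pairs, so at most $\alpha N$ calls of stage $q$ fall in Case 1.

**Step 4: Case 2 is rare.** Fix a follower of stage $q$ and a value $b$. Let $n$ count the calls in which this pair is selected in Case 2. Apply (C3) to the follower's final input with comparator $b$. As weights, use the product of the final outputs of team $b$.

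By (11), each of the $n$ calls contributes at least $\rho/2-\xi$. In every other call, either the follower's input is zero or team $b$ is off. By (9), such a call contributes at least $-\xi$. Using (7),

$$n\rho/2-N\xi\le\varepsilon_qT\le N\xi,\qquad\text{so}\qquad n\le\frac{4N\xi}\rho\le\frac{\alpha N}4.$$

There are four pairs, so at most $\alpha N$ calls of stage $q$ fall in Case 2.

**Step 5: the last stage.** Passing from stage $q$ to stage $q+1$ loses at most $(1+1+16+8)\alpha T$ usable episodes. These losses come from Case 1, Case 2, the passage to $U'$ and the passage to $U''$. At stage $p$, Case 1 loses at most $\alpha T$ more. The terminal calls thus contain at least $(1-26p\alpha)T=T/2$ usable episodes. One of them has $n:=|U|\ge L_p/2$.

In that call, evaluate a marker under independent uniform signs $g_t$ on $U$, and let

$$Y_b=\sum_{t\in U}w^b_tg_t(b-x_t).$$

By causality, $Y_b$ is a martingale sum with conditionally symmetric increments bounded by one. Hence $\mathbb EY_b=0$ and $\mathbb EY_b^4\le3n^2$. Since $w^b_t\ge1/2$ and $x^2+(1-x)^2\ge1/2$, we also have $\mathbb EY_0^2+\mathbb EY_1^2\ge n/8$.

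Choose $b$ with $\mathbb EY_b^2\ge n/16$. Hölder's inequality gives

$$\mathbb E\max\{Y_b,0\}=\tfrac12\mathbb E|Y_b|\ge\frac{(\mathbb EY_b^2)^{3/2}}{2(\mathbb EY_b^4)^{1/2}}\ge\frac{\sqrt n}{222}.$$

No input satisfies (8) in a terminal call, so $r_p>\sqrt{L_p/2}/222$. Substituting $r_p$ yields

$$L_p\ge(\Lambda\varepsilon_p)^{-2}>1.$$

If $L_q\le\varepsilon_q^{-\kappa}/\Lambda$ held for some $q<p$, we would have $L_{q+1}=1$ and hence $L_p=1$. So $n_q\ge\varepsilon_q^{-\kappa}/(2\Lambda)$ for every $q<p$. The proposition follows from $T=L_p\prod_{q<p}n_q$. ∎

### D.3 Proof of Theorem 3

We may assume $R>0$. Lemma 4 gives a chain with all accuracies equal to $\varepsilon=4R/T$. If $\varepsilon>\Lambda^{-4}$, the claim is immediate.

Otherwise, Proposition 2 gives $T\ge(2\Lambda)^{-(p+1)}\varepsilon^{-\chi}$. Since $\chi\ge(p+1)/4$, we obtain

$$\varepsilon\ge(2\Lambda)^{-4}T^{-1/\chi}.$$

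The first claim follows from $\Lambda\le(CkH)^4$.

For the second claim, take $k=\lceil\log T\rceil$. Then $p+1-\chi\le2(p-1)/k$ and $\chi\ge2$, so $1/\chi\le1/(p+1)+1/k$. Finally, $T^{1/k}\le e$. ∎

### D.4 Proof of Theorem 4

Take

$$k=\min\{\lceil m/2\rceil,\lceil\mathcal L\rceil\},\qquad p=\Big\lfloor\frac{\mathcal L-33\log\mathcal L}{2\Gamma}\Big\rfloor.$$

Then $2p-1\le\bar H$, and Lemma 4 gives a chain with $\varepsilon_q=4\varepsilon\gamma^{-2q}$. Here $\Lambda=O_\gamma(\mathcal L^8)$, so $\varepsilon_p\le4\mathcal L^{-33}\le\Lambda^{-4}$ for small $\varepsilon$. Proposition 2 yields

$$\log T\ge\kappa\sum_{q=1}^p(\mathcal L-2q\Gamma-\log4)-(p+1)\log(2\Lambda)=\kappa\frac{\mathcal L^2}{4\Gamma}-O_\gamma(\mathcal L\log\mathcal L).$$

If $k=\lceil m/2\rceil$, this is the claim. Otherwise $\kappa\ge1-2/\mathcal L$, and the difference is absorbed by the error term. ∎
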